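# Convergence of CVaR-Constrained Policy Gradient: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow, Ghavamzadeh, Janson and Pavone state that their three-time-scale policy gradient algorithm for CVaR-constrained Markov decision processes converges almost surely to a locally optimal policy. We show that this statement is false, even for a one-step problem with linear objective and constraint. We then give a short, self-contained proof of a corrected theorem. It adds one hypothesis: at each stationary limit point of the iterates, the policy is a strict local minimizer of the Lagrangian. The policies then converge. Their limit is locally optimal unless the multiplier tends to its cap, in which case the algorithm restarts. Examples show that the hypothesis cannot be dropped and that the word "strict" cannot be removed from it.

## 1. Introduction

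A risk-constrained Markov decision process (MDP) asks for a policy of least expected cost among those whose tail risk stays below a given level. Chow et al. (2018) measure tail risk by the conditional value-at-risk (CVaR) and solve the problem by stochastic descent and ascent on a Lagrangian. Their main theorem on this method (Theorem 7, in their Section 3) asserts almost sure convergence to a locally optimal policy, assuming only a bounded horizon, smoothness, strict feasibility and standard step sizes.

That theorem is false as stated, so it cannot be proved at full strength. This paper refutes it and proves a corrected version.

*Multi-Time-Scale Analysis*: The original argument follows Borkar (1997, 2005). Similar arguments appear in Prashanth (2014) and Tessler et al. (2019). The gap is in Step 2 of Appendix A.2 of Chow et al. (2018). That step treats only trajectories that start near a local minimizer. It then invokes Borkar (2008, Chapter 6, Theorem 2), which requires a globally asymptotically stable equilibrium with Lipschitz dependence on the slow variable. The stated assumptions do not provide one.

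Yaji and Bhatnagar (2020) and Borkar (2024) allow several equilibria, and describe the limit set through a differential inclusion. Singh et al. (2026) treat projected recursions with a contractive fast map. Oscillation of Lagrangian policy search is a known phenomenon, which Ding et al. (2023) and Lu et al. (2026) address by changing the algorithm.

*Nonsmooth Stochastic Descent*: The closest work in technique is Davis et al. (2020), which builds on Benaïm et al. (2005) and Duchi and Ruan (2018). From it we take the use of limit curves and of a chain rule along them. We also use the freezing of slow variables from Borkar (1997), and a non-escape argument in the tradition of Kushner and Clark (1978). All of these arguments are proved below in the form we need.

*Paper Contributions*:

1. We give counterexamples to the original theorem (Propositions 9 and 10).
2. We prove convergence of the unchanged algorithm under one additional hypothesis (Theorem 6). We do not assume that the value-at-risk is unique, that equilibria are unique or Lipschitz in the multiplier, or that the limit is interior.
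3. The proof uses one lemma twice and then examines a maximizer of the Lagrangian over the limit set, a step we have not seen in this setting. It needs no stochastic approximation theorem, stability theory, envelope theorem or case analysis at the boundary. Its only outside ingredients are the convergence of $L^2$-bounded martingales, the Arzelà–Ascoli theorem, weak compactness in $L^2$ and Lebesgue's differentiation theorem.

Section 2 sets up the problem, and Section 3 states the algorithm and the theorem. Section 4 covers chance constraints, Section 5 gives the counterexamples, and Section 6 concludes. The convergence proof is in Appendix A.

## 2. Preliminaries

### 2.1 Notation

Consider a finite MDP with initial state $x^0$, cost $C$, constraint cost $D$ with $|D|\le D_{\max}$, discount factor $\gamma\in(0,1)$, and a cost-free absorbing target state. Policies $\mu(\cdot|x;\theta)$ are indexed by a compact convex set $\Theta\subset\mathbb R^\kappa$.

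**Assumption 1 (Bounded Horizon)** Every policy reaches the target within a fixed number $T$ of steps.

There is therefore a finite set $\Xi$ of trajectories. A trajectory $\xi$ has probability $\mathbb P_\theta(\xi)$, discounted cost $\mathcal G(\xi)$ and discounted constraint cost $\mathcal J(\xi)$. The last lies in $\mathcal N=[-D_{\max}/(1-\gamma),\,D_{\max}/(1-\gamma)]$. We write $\Gamma_X$ for the Euclidean projection onto a compact convex set $X$. A limit point of a sequence is the limit of a subsequence.

### 2.2 Problem Statement

Fix $\alpha\in(0,1)$ and $\beta\in\mathbb R$, and put

$$
V(\theta)=\mathbb E_\theta[\mathcal G],\qquad H(\nu,\theta)=\nu+\frac{\mathbb E_\theta[(\mathcal J-\nu)^+]}{1-\alpha},\qquad c(\theta)=\min_{\nu\in\mathcal N}H(\nu,\theta)-\beta .
$$

The minimum is $\mathrm{CVaR}_\alpha(\mathcal J)$, and it is attained at the value-at-risk (Rockafellar and Uryasev, 2002). The problem is

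$$
\min_{\theta\in\Theta}V(\theta)\quad\text{subject to}\quad c(\theta)\le 0. \tag{1}
$$

A feasible $\theta$ is *locally optimal* if no nearby feasible parameter has smaller cost.

**Assumption 2 (Differentiability)** The policies are defined for $\theta$ in an open set containing $\Theta$, and each $\mu(a|x;\cdot)$ has a Lipschitz gradient there.

The open set only serves to make the gradient estimates unbiased with bounded variance when some action probabilities vanish.

**Assumption 3 (Strict Feasibility)** Some $\theta_s\in\Theta$ has $c(\theta_s)<0$.

### 2.3 Lagrangian Formulation

For $\lambda\ge0$, define the continuous functions

$$
L(\nu,\theta,\lambda)=V(\theta)+\lambda\big(H(\nu,\theta)-\beta\big),\qquad F(\theta,\lambda)=\min_{\nu\in\mathcal N}L(\nu,\theta,\lambda)=V(\theta)+\lambda c(\theta). \tag{2}
$$

**Definition 4** The pair $(\theta,\lambda)$ is *stationary* if, for every $z\in\Theta$, some minimizer $\nu\in\mathcal N$ of $L(\cdot,\theta,\lambda)$ satisfies $\nabla_\theta L(\nu,\theta,\lambda)\cdot(z-\theta)\ge0$.

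When $H(\cdot,\theta)$ has a unique minimizer, this is the usual first-order condition in $\theta$. A minimizer $\theta$ of $F(\cdot,\lambda)$ always gives a stationary pair, because it also minimizes $L(\nu,\cdot,\lambda)$ for each minimizing $\nu$.

## 3. The Trajectory-based Policy Gradient Algorithm

We recall Algorithm 1 of Chow et al. (2018). Let $\Lambda=[0,\lambda_{\max}]$ with $\lambda_{\max}>0$, and start in $\mathcal N\times\Theta\times\Lambda$. At iteration $k$, draw $N$ independent trajectories from $\mathbb P_{\theta_k}$, and let $\langle\cdot\rangle_k$ denote the average over them. The updates are

$$
\begin{aligned}
\nu_{k+1}&=\Gamma_{\mathcal N}\big[\nu_k-\zeta_3(k)\,\hat g^\nu_k\big], & \hat g^\nu_k&=\lambda_k\Big\langle 1-\frac{\mathbf 1\{\mathcal J\ge\nu_k\}}{1-\alpha}\Big\rangle_k,\\
\theta_{k+1}&=\Gamma_\Theta\big[\theta_k-\zeta_2(k)\,\hat g^\theta_k\big], & \hat g^\theta_k&=\Big\langle\nabla_\theta\log\mathbb P_{\theta_k}\,\Big(\mathcal G+\frac{\lambda_k(\mathcal J-\nu_k)^+}{1-\alpha}\Big)\Big\rangle_k,\\
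\lambda_{k+1}&=\Gamma_\Lambda\big[\lambda_k+\zeta_1(k)\,\hat h_k\big], & \hat h_k&=\nu_k-\beta+\frac{\langle(\mathcal J-\nu_k)^+\rangle_k}{1-\alpha}.
\end{aligned} \tag{3}
$$

We call the resulting sequence a *run*. If $\lambda_k\to\lambda_{\max}$, the algorithm doubles $\lambda_{\max}$ and starts a new run. Otherwise it stops.

**Assumption 5 (Step Sizes)** The step sizes are positive and deterministic, with $\sum_k\zeta_i(k)=\infty$ and $\sum_k\zeta_i(k)^2<\infty$ for $i=1,2,3$. Moreover, $\zeta_1(k)=o(\zeta_2(k))$ and $\zeta_2(k)=o(\zeta_3(k))$.

Assumptions 1–3 and 5 are those of the original theorem. The correction is condition (S) below.

**Theorem 6** *Let Assumptions 1, 2 and 5 hold. Consider the condition*

> **(S)** *at every stationary limit point $(\theta,\lambda)$ of $(\theta_k,\lambda_k)$, the parameter $\theta$ is a strict local minimizer of $F(\cdot,\lambda)$ on $\Theta$.*

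*For almost every run that satisfies (S), the sequence $\theta_k$ converges. Its limit $\theta^*$ is a strict local minimizer of $F(\cdot,\lambda)$ for every limit point $\lambda$ of $\lambda_k$. Furthermore, either*

1. *$\theta^*$ is a locally optimal policy for (1), or*
2. *$\theta^*$ is infeasible and $\lambda_k\to\lambda_{\max}$, so that the algorithm restarts.*

Condition (S) concerns only the points at which the run accumulates. It allows $F$ to have saddle points and other minimizers elsewhere. It is also necessary for the conclusion, since it follows from the stated property of $\theta^*$.

The following corollary has a hypothesis that does not refer to the run. It includes the case in which the policy dynamics have a globally stable equilibrium for each $\lambda$, as the original argument requires.

**Corollary 7** *Let Assumptions 1–3 and 5 hold. Suppose that for each $\lambda\ge0$ only one pair $(\theta,\lambda)$ is stationary. Then, almost surely, the algorithm restarts finitely often, and in its last run $\theta_k$ converges to the unique global solution of (1).*

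The proofs are in Appendix A. The proof of Theorem 6 has four steps.

1. A lemma on projected descent with a slowly moving parameter shows that $\nu_k$ asymptotically minimizes $L(\cdot,\theta_k,\lambda_k)$.
2. The same lemma shows that every limit point of $(\theta_k,\lambda_k)$ is stationary.
3. Near a limit point at which $F$ is largest, the multiplier can only drift back towards that point. This traps the iterates, and $\theta_k$ converges.
4. The sign of the multiplier's drift gives the two alternatives.

## 4. Extension to Chance Constraints

For the chance-constrained problem, take $\gamma=1$, a cost threshold $\alpha\in\mathbb R$ and a level $\beta\in(0,1)$. Put $c(\theta)=\mathbb P_\theta(\mathcal J\ge\alpha)-\beta$ and $L=F=V+\lambda c$. The variable $\nu$ disappears, and (3) uses

$$
\hat g^\theta_k=\big\langle\nabla_\theta\log\mathbb P_{\theta_k}\,(\mathcal G+\lambda_k\mathbf 1\{\mathcal J\ge\alpha\})\big\rangle_k,\qquad \hat h_k=\langle\mathbf 1\{\mathcal J\ge\alpha\}\rangle_k-\beta .
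$$

**Theorem 8** *Theorem 6 and Corollary 7 hold for the chance-constrained algorithm.*

**Proof** By Appendix A.1, the estimates have conditional means $\nabla_\theta F(\theta_k,\lambda_k)$ and $c(\theta_k)$, and bounded conditional second moments. Omit Step 1 of Appendix A.2 and set $\Delta_k=0$ in the rest of the proof. ∎

## 5. Examples

All examples use an MDP with one nonterminal state and two actions $a\in\{0,1\}$, both leading to the target. Take $D(x^0,a)=a$, $\gamma=1/2$, $\alpha=1/5$, $\lambda_{\max}=2$ and any batch size $N$. Then $\mathcal N=[-2,2]$.

Action 1 has probability $p(\theta)\in[1/4,3/4]$. Checking the ranges $\nu<0$, $0\le\nu\le1$ and $\nu>1$ gives

$$
\tfrac1{16}|\nu|\le H(\nu,\theta)-\tfrac54p(\theta)\le|\nu| . \tag{4}
$$

Thus $\nu=0$ is the unique minimizer of $H(\cdot,\theta)$, and $c(\theta)=\frac54p(\theta)-\beta$. Assumptions 1–3 hold in each example.

### 5.1 Trapping at a Stationary Point

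Let $\Theta=[-1,1]$, $p(\theta)=\frac12+\frac14\theta^3$, $C(x^0,a)=a$ and $\beta=3$. Every policy is strictly feasible, and $V=p$ is strictly increasing. So $\theta=-1$ is the only locally optimal policy.

**Proposition 9** *If $\theta_0\in[0,1]$ and $\zeta_2(k)<1/26$ for all $k$, then $\theta_k\ge0$ for all $k$, and the algorithm does not restart. If $\theta_0=0$, the same holds for all step sizes.*

**Proof** We have $|\nabla_\theta\log\mathbb P_\theta|\le3\theta^2$, and the factor multiplying it in (3) is at most $17/2$. Hence $|\hat g^\theta_k|\le26\theta_k^2$, and no step can take $\theta_k$ from $[0,1]$ to a negative value. Also $\hat h_k\le-1$, so $\lambda_k$ decreases to $0$. ∎

This already disproves the original theorem.

The second alternative of Theorem 6 also occurs, and doubling $\lambda_{\max}$ need not remove it. Keep $\Theta$ and $C$, and take $p(\theta)=\frac12+\frac1{12}\theta^2(1+2\theta)$ and $\beta=9/16$. Then $\theta=-1$ is strictly feasible, while $\theta=0$ is an infeasible strict local minimizer of every $F(\cdot,\lambda)$. Since $p'(0)=0$, a run started at $\theta_0=0$ stays there. By Theorem 6, every such run ends in a restart.

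### 5.2 Oscillation in a Linear Problem

Let $\Theta=[1/4,3/4]$, $p(\theta)=\theta$, $C(x^0,a)=-\frac54a$ and $\beta=5/8$. The problem is to maximize $\theta$ subject to $\theta\le1/2$, and

$$
F(\theta,\lambda)=\tfrac54(\lambda-1)\big(\theta-\tfrac12\big)-\tfrac58 .
$$

At every stationary pair, $\theta$ is a global minimizer of $F(\cdot,\lambda)$. So (S) holds if the word "strict" is deleted.

**Proposition 10** *Start from $(\nu_0,\theta_0,\lambda_0)=(0,3/4,1)$, with*

$$
\zeta_1(k)=\epsilon(k+1)^{-1},\qquad\zeta_2(k)=\epsilon(k+1)^{-3/4},\qquad\zeta_3(k)=\epsilon(k+1)^{-2/3}.
$$

*Almost surely the algorithm does not restart. With probability $1-O(\epsilon)$ as $\epsilon\to0$, the sequence $\theta_k$ does not converge to the only locally optimal policy, $\theta=1/2$.*

**Proof** If $\lambda_k\to2$, the only possible stationary limit point is $(1/4,2)$, so (S) holds. Theorem 6 then gives $\theta^*=1/4$. This policy is neither locally optimal nor infeasible, so a restart has probability zero.

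For the second claim we use the growth of a quadratic energy, a familiar feature of bilinear games (see Bailey and Piliouras, 2018, for a related result). Put $u_k=\theta_k-\frac12$ and $v_k=\lambda_k-1$. All three estimates in (3) are bounded. Given the past $\mathcal F_k$, direct calculation and (4) give

$$
\mathbb E[\hat g^\theta_k\mid\mathcal F_k]=\tfrac54v_k+O(\lambda_k|\nu_k|),\qquad \mathbb E[\hat h_k\mid\mathcal F_k]=\tfrac54u_k+O(|\nu_k|).
$$

Convexity in $\nu$ and (4) give $\nu_k\,\mathbb E[\hat g^\nu_k\mid\mathcal F_k]\ge\lambda_k|\nu_k|/16$. Therefore

$$
\mathbb E\nu_{k+1}^2\le\mathbb E\nu_k^2-\tfrac18\zeta_3(k)\,\mathbb E[\lambda_k|\nu_k|]+O(\zeta_3(k)^2).
$$

Summing, and using $\zeta_2\le\zeta_3$, we obtain

$$
\mathbb E\sum_k\zeta_2(k)\lambda_k|\nu_k|=O(\epsilon^2). \tag{5}
$$

Let $r_k=\zeta_2(k)/\zeta_1(k)=(k+1)^{1/4}$ and $Q_k=u_k^2+r_kv_k^2$. Since $r_k$ increases, $\sqrt{Q_{k+1}}\ge\sqrt{Q_k}-O(\epsilon)$ at every step. If $Q_k\le1/64$ and $\epsilon$ is small, neither $\theta$ nor $\lambda$ is projected at step $k$, and expanding the squares gives

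$$
Q_{k+1}\ge Q_k+R_k,\qquad R_k=2\zeta_2(k)\big(v_k\hat h_k-u_k\hat g^\theta_k\big).
$$

Set $R_k=0$ at all other steps. The terms in $u_kv_k$ cancel in the conditional mean of $R_k$, and $\lambda_k\ge7/8$ when $Q_k\le1/64$. So that mean is $O(\zeta_2(k)\lambda_k|\nu_k|)$. By (5) and Doob's inequality, $\mathbb E\sup_m|\sum_{k<m}R_k|=O(\epsilon)$.

Hence, with probability $1-O(\epsilon)$, every sum $\sum_{k=n}^{m-1}R_k$ is at least $-1/200$. Now $Q_0=1/16$, and for small $\epsilon$ each entry into $\{Q\le1/64\}$ occurs at a value above $1/100$. On this event, then, $Q_k\ge1/200$ for all $k$.

Suppose that, in addition, $u_k\to0$. Then $|v_k|\ge\frac1{20}(k+1)^{-1/8}$ eventually. The increments of $v_k$ are $O(1/k)$, so its sign is eventually constant, and $\sum_k\zeta_2(k)v_k$ diverges. But $\theta$ is eventually never projected, so $\sum_k\zeta_2(k)\hat g^\theta_k$ converges. By (5) and martingale convergence, $\sum_k\zeta_2(k)v_k$ then converges, outside a null set. This is a contradiction. ∎

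## 6. Conclusions and Future Work

The policy gradient algorithm of Chow et al. (2018) need not converge to a locally optimal policy under their assumptions. Almost surely, a run either does so, ends in a restart, or accumulates at a stationary pair that is not a strict local minimizer. Section 5 shows that both kinds of failure occur.

Two questions remain. Condition (S) excludes redundant parameterizations whose minimizers come in continua, and it would be useful to replace it by strictness in the trajectory law. Also, we have not analyzed the actor-critic algorithms of the same paper. Their actor step is a multiple of $\nabla_\theta\log\mu$ as well, so they too never leave $\theta_0=0$ in the example of Proposition 9.

## Appendix A. Convergence of the Policy Gradient Method

### A.1 The Gradient Estimates

Each $q(\theta)=\mathbb P_\theta(\xi)$ is a constant times a finite product of action probabilities. So, for some $\rho,\ell>0$, it is nonnegative with an $\ell$-Lipschitz gradient on the closed $\rho$-neighborhood of $\Theta$. Increase $\ell$ until $|\nabla q|\le\ell\rho$ on $\Theta$. For $\theta\in\Theta$, Taylor's inequality gives

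$$
0\le q\big(\theta-\nabla q(\theta)/\ell\big)\le q(\theta)-|\nabla q(\theta)|^2/(2\ell).
$$

This is the inequality of Glaeser (1963). It shows that $\nabla q=0$ wherever $q=0$, and that $\mathbb E_\theta|\nabla_\theta\log\mathbb P_\theta|^2\le2\ell|\Xi|$.

Let $\mathcal F_k$ be the history before the $k$th batch is drawn. The three estimates in (3) therefore have uniformly bounded second moments given $\mathcal F_k$. Their conditional means are, respectively,

$$
\text{a subgradient of }L(\cdot,\theta_k,\lambda_k)\text{ at }\nu_k,\qquad \nabla_\theta L(\nu_k,\theta_k,\lambda_k),\qquad h_k:=H(\nu_k,\theta_k)-\beta .
$$

Finally, $\nabla_\theta L$ is continuous, and it is Lipschitz in $\theta$ uniformly on $\mathcal N\times\Lambda$.

### A.2 Proof of Convergence

The first lemma is the standard estimate for projected stochastic gradient steps. It contains all the probability theory in the proof. Throughout, $X$ is a compact convex subset of a Euclidean space, $a_k>0$, and $t_k=\sum_{j<k}a_j$.

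**Lemma 11** *Let $x_0\in X$ and $x_{k+1}=\Gamma_X[x_k-a_k\hat g_k]$, where $a_k$ is deterministic with $\sum_ka_k^2<\infty$. Suppose that $x_k$ is $\mathcal F_k$-measurable, $\hat g_k$ is $\mathcal F_{k+1}$-measurable, and $\mathbb E[|\hat g_k|^2\mid\mathcal F_k]\le B^2$. Put $g_k=\mathbb E[\hat g_k\mid\mathcal F_k]$. Almost surely there is a sequence $e_n\downarrow0$ such that, for all $m\ge n$ and all $z\in X$,*

$$
|x_m-x_n|\le B(t_m-t_n)+e_n, \tag{6}
$$

$$
|x_m-z|^2-|x_n-z|^2\le2\sum_{k=n}^{m-1}a_k\,g_k\cdot(z-x_k)+e_n. \tag{7}
$$

**Proof** Projection is nonexpansive, so $|x_{k+1}-x_k|\le a_k|\hat g_k|$ and

$$
|x_{k+1}-z|^2-|x_k-z|^2\le2a_k\,\hat g_k\cdot(z-x_k)+a_k^2|\hat g_k|^2 .
$$

Sum these inequalities from $n$ to $m-1$. The error terms in (6) and (7) are controlled, uniformly in $z$, by the tails of the four series

$$
\sum a_k\big(|\hat g_k|-\mathbb E[|\hat g_k|\mid\mathcal F_k]\big),\quad\sum a_k(\hat g_k-g_k),\quad\sum a_k(\hat g_k-g_k)\cdot x_k,\quad\sum a_k^2|\hat g_k|^2 .
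$$

The first three are $L^2$-bounded martingales, and the last has finite mean. So all four converge almost surely. ∎

The second lemma is deterministic. Its hypothesis (9) may bound the function from either side. This lets it handle both the convex dependence of $L$ on $\nu$ and the dependence of $F$, a minimum of smooth functions, on $\theta$.

**Lemma 12** *Let $a_k\to0$ and $\sum_ka_k=\infty$. Let $x_k\in X$ and bounded vectors $g_k$ satisfy (6) and (7). Let $y_k$ lie in a compact subset $Y$ of a Euclidean space, with*

$$
|y_m-y_n|\le e_n(1+t_m-t_n)\qquad(m\ge n). \tag{8}
$$

*Let $\varphi$ be continuous on $X\times Y$ and Lipschitz in its first argument. Suppose that, for a fixed sign $\sigma\in\{-1,1\}$, a constant $K$ and a sequence $\varepsilon_k\to0$,*

$$
\sigma\big[\varphi(z,y_k)-\varphi(x_k,y_k)-g_k\cdot(z-x_k)\big]\le K|z-x_k|^2+\varepsilon_k\qquad(z\in X). \tag{9}
$$

*Call a limit point of $(x_k,y_k)$ **critical** if, for every $z\in X$, it is the limit of a subsequence along which $\liminf g_k\cdot(z-x_k)\ge0$. If $x$ is a local minimizer of $\varphi(\cdot,y)$ on $X$ at every critical limit point $(x,y)$, then every limit point is critical.*

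**Proof** Fix $y$ and write $\varphi$ for $\varphi(\cdot,y)$. Let $W$ be the compact set of $x$ such that $(x,y)$ is a limit point. Let $U\subset W$ consist of those $x$ for which $(x,y)$ is not critical. We must show that $U$ is empty.

*A curve ending at a limit point.* Take $\bar x\in W$ and indices $n_j$ with $(x_{n_j},y_{n_j})\to(\bar x,y)$. For $t\in[-1,0]$, let $k_j(t)$ be the index $k$ with $t_k\le t_{n_j}+t<t_{k+1}$. By (8), $y_{k_j(t)}\to y$ uniformly in $t$.

By (6) and the Arzelà–Ascoli theorem, after passing to a subsequence, $x_{k_j(t)}$ converges uniformly to a Lipschitz curve $x(t)$. This curve lies in $W$, and $x(0)=\bar x$. We may also assume that $g_{k_j(\cdot)}$ converges weakly in $L^2$ to some $g(\cdot)$. Passing to the limit in (7), and in the integral of (9), gives for $s<t$ and $z\in X$

$$
|x(t)-z|^2-|x(s)-z|^2\le2\int_s^tg\cdot(z-x), \tag{10}
$$

$$
\sigma\int_s^t\big[\varphi(z)-\varphi(x)-g\cdot(z-x)\big]\le K\int_s^t|z-x|^2. \tag{11}
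$$

*Descent along the curve.* Almost every $t\in(-1,0)$ is a Lebesgue point of $g$ at which $x$ and $\varphi\circ x$ are differentiable. At such a $t$, differentiating (10) and (11) gives, for all $z\in X$,

$$
(g(t)+\dot x(t))\cdot(z-x(t))\ge0,\qquad\sigma\big[\varphi(z)-\varphi(x(t))-g(t)\cdot(z-x(t))\big]\le K|z-x(t)|^2 .
$$

Put $z=x(t+h)$, divide by $|h|$, and let $h\to0$ from each side. The first inequality yields $g\cdot\dot x=-|\dot x|^2$, and the second yields $(\varphi\circ x)'=g\cdot\dot x$. Hence

$$
\varphi(x(s))-\varphi(x(t))=\int_s^t|\dot x|^2 . \tag{12}
$$

*The function $\varphi$ has no maximum on $U$.* Suppose the curve is constant. Then (10) gives $\int_{-1}^0g\cdot(z-\bar x)\ge0$. So for each $z$ there are $s_j\in[-1,0]$ such that $g_k\cdot(z-x_k)\ge-o(1)$ along $k=k_j(s_j)$. Along these indices $(x_k,y_k)\to(\bar x,y)$, so $\bar x\notin U$.

Now let $\bar x\in U$, so that the curve is not constant. Every point of $W\setminus U$ is a local minimizer of $\varphi$. By (12), a curve that reaches such a point can never leave it. Since our curve ends in $U$, it follows that $x(-1)\in U$. By (12) again, $\varphi(x(-1))>\varphi(\bar x)$.

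*Conclusion.* If $U$ is nonempty, choose $x^i\in U$ with $\varphi(x^i)\to\sup_U\varphi$ and $x^i\to\hat x\in W$. The supremum is not attained, so $\hat x\notin U$, and $\hat x$ is a local minimizer. Then $\varphi(x^i)\ge\varphi(\hat x)=\sup_U\varphi$ for large $i$. So the supremum is attained after all, a contradiction. ∎

**Proof of Theorem 6** Fix a run that satisfies (S) and on which Lemma 11 holds for all three recursions. By (6), all increments tend to zero. By (6) and Assumption 5, each variable satisfies (8) on the time scale of any faster one, after $e_n$ is enlarged.

**Step 1 (The $\nu$-update).** Apply Lemma 12 with $x=\nu$, $y=(\theta,\lambda)$, $a_k=\zeta_3(k)$ and $\varphi=L$. The subgradient inequality

$$
L(z,\theta_k,\lambda_k)\ge L(\nu_k,\theta_k,\lambda_k)+g_k(z-\nu_k)
$$

is (9) with $\sigma=-1$ and $K=\varepsilon_k=0$. It also shows that $\nu$ minimizes $L(\cdot,\theta,\lambda)$ at every critical limit point. By the lemma, the same is true at every limit point. By compactness and continuity,

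$$
\Delta_k:=L(\nu_k,\theta_k,\lambda_k)-F(\theta_k,\lambda_k)\to0 .
$$

**Step 2 (The $\theta$-update).** Apply Lemma 12 with $x=\theta$, $y=\lambda$, $a_k=\zeta_2(k)$ and $\varphi=F$. Here $g_k=\nabla_\theta L(\nu_k,\theta_k,\lambda_k)$, and Taylor's inequality gives

$$
F(z,\lambda_k)\le L(\nu_k,z,\lambda_k)\le F(\theta_k,\lambda_k)+g_k\cdot(z-\theta_k)+K|z-\theta_k|^2+\Delta_k .
$$

This is (9) with $\sigma=1$.

A critical limit point $(\theta,\lambda)$ is stationary. Indeed, given $z$, thin the subsequence in the definition so that $\nu_k$ converges. Its limit $\nu$ minimizes $L(\cdot,\theta,\lambda)$ by Step 1, and $\nabla_\theta L(\nu,\theta,\lambda)\cdot(z-\theta)\ge0$.

So (S) supplies the hypothesis of the lemma, and every limit point is stationary. Let $\Omega$ be the compact set of limit points of $(\theta_k,\lambda_k)$. By (S), $\theta$ is a strict local minimizer of $F(\cdot,\lambda)$ for every $(\theta,\lambda)\in\Omega$.

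**Step 3 (Convergence of the policy).** For $z\in\Lambda$,

$$
h_k(\lambda_k-z)=L(\nu_k,\theta_k,\lambda_k)-L(\nu_k,\theta_k,z)\le c(\theta_k)(\lambda_k-z)+\Delta_k .
$$

So (7), applied to the $\lambda$-update, gives

$$
(\lambda_m-z)^2-(\lambda_n-z)^2\le2\sum_{k=n}^{m-1}\zeta_1(k)\big[c(\theta_k)(\lambda_k-z)+\Delta_k\big]+e_n. \tag{13}
$$

Let $M=\max_\Omega F$, and let $\theta^*$ be the first coordinate of a maximizer. Let $I$ be the convex hull of the compact set

$$
\{\lambda:(\theta^*,\lambda)\in\Omega,\ F(\theta^*,\lambda)=M\}.
$$

By Step 2, $\theta^*$ is a strict local minimizer of $F(\cdot,z)$ when $z$ is an endpoint of $I$. Since $F$ is affine in $\lambda$, there is an $r>0$ such that $F(\theta,z)>F(\theta^*,z)=M$ for all $z\in I$ and all $\theta\in\Theta$ with $0<|\theta-\theta^*|\le r$.

Consequently, if $(\theta,\lambda)\in\Omega$, $|\theta-\theta^*|\le r$ and $z\in I$, then

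$$
c(\theta)(\lambda-z)=F(\theta,\lambda)-F(\theta,z)\le0,
$$

with equality only if $\theta=\theta^*$ and $\lambda\in I$. For such limit points we obtain two facts.

(a) If $\lambda\in I$, then $\theta=\theta^*$. To see this, take $z=\lambda$.

(b) If $\lambda\notin I$, then $c(\theta)(\lambda-z)<0$ for all $z\in I$.

Put $d_k=\operatorname{dist}(\lambda_k,I)$ and

$$
A_\delta=\{(\theta,\lambda):|\theta-\theta^*|\le r,\ \operatorname{dist}(\lambda,I)\le\delta\}.
$$

By (a) and compactness, for all small $\delta>0$ no point of $\Omega\cap A_\delta$ has $|\theta-\theta^*|=r$. Fix such a $\delta$. We claim that the iterates eventually stay in $A_\delta$.

Suppose they do not. They also come arbitrarily close to $\{\theta^*\}\times I$ infinitely often. So there are arbitrarily late times $n<m$ such that the iterates lie in $A_\delta$ at times $n,\dots,m-1$ but not at time $m$, with $d_n\le\delta/2$ and $d_k>\delta/2$ for $n<k<m$.

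The increments tend to zero, so only finitely many exits can occur through $|\theta-\theta^*|=r$. Thus $d_m>\delta$ when $n$ is large. By (b), compactness and $\Delta_k\to0$, the bracket in (13) is negative for all $z\in I$ and $n<k<m$ when $n$ is large. Apply (13) from $n+1$ to $m$, with $z$ the point of $I$ nearest to $\lambda_{n+1}$:

$$
\delta^2<(\lambda_m-z)^2\le d_{n+1}^2+e_{n+1}\le\delta^2/4+o(1).
$$

This contradiction proves the claim.

Hence $\Omega\subset A_\delta$ for all small $\delta$, and (a) gives $\Omega\subset\{\theta^*\}\times I$. In particular $\theta_k\to\theta^*$. By Step 2, $\theta^*$ is a strict local minimizer of $F(\cdot,\lambda)$ for every limit point $\lambda$ of $\lambda_k$.

**Step 4 (Local optimality).** Let $\lambda^*$ be a limit point of $\lambda_k$.

If $c(\theta^*)\ne0$, then $F(\theta^*,\cdot)$ is strictly monotone. So $I$ is a single point, and $\lambda_k\to\lambda^*$. The left side of (13) is bounded and $\sum_k\zeta_1(k)=\infty$, so $c(\theta^*)(\lambda^*-z)\ge0$ for all $z\in\Lambda$. If $c(\theta^*)>0$, this forces $\lambda^*=\lambda_{\max}$, which is the second alternative. If $c(\theta^*)<0$, it forces $\lambda^*=0$.

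Outside the second alternative, then, $c(\theta^*)\le0$ and $\lambda^*c(\theta^*)=0$. Every feasible $\theta\ne\theta^*$ near $\theta^*$ satisfies

$$
V(\theta)\ge F(\theta,\lambda^*)>F(\theta^*,\lambda^*)=V(\theta^*). \tag{14}
$$

So $\theta^*$ is locally optimal. ∎

**Proof of Corollary 7** Minimizers of $F(\cdot,\lambda)$ exist and give stationary pairs. So the only stationary pair at each $\lambda$ is given by the unique global minimizer, and (S) holds on every run.

Let $(\theta^*,\lambda^*)$ be a limit point of a run. It is stationary by Step 2, and $\lambda^*c(\theta^*)\ge0$ by Step 4. Therefore

$$
V(\theta^*)\le F(\theta^*,\lambda^*)\le V(\theta_s)+\lambda^*c(\theta_s),\qquad\text{so}\qquad\lambda^*\le\frac{V(\theta_s)-\min_\Theta V}{|c(\theta_s)|}.
$$

No restart occurs once $\lambda_{\max}$ exceeds this bound. In the last run the first alternative of Theorem 6 holds. Since $\theta^*$ is the unique global minimizer of $F(\cdot,\lambda^*)$, inequality (14) holds for every feasible $\theta\ne\theta^*$. ∎
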